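# Optimal One-Run Reconstruction Audits on Real Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Treating synthetic samples as reconstructions gives arbitrarily large one-run lower bounds on the privacy parameter $\epsilon$, provided the auditor plants examples from a known distribution. We determine what can be certified when the audit examples are real records from an unknown distribution. Suppose the auditor holds $m$ training records and $N\ge0$ held-out records, and the generator reproduces $k$ training records alongside $\nu$ novel samples. We give a nearest-neighbor audit, valid in every separable metric space, that certifies
$$\epsilon\ \ge\ \log\Big(\frac{k^2(m+N)^2}{m(m-k)\nu}+\frac{kN}{m-k}\Big)-O(1)$$
when the counts are large and no other points nearly coincide. We find the additive constant up to $o(1)$ and prove that no audit can improve it. Membership inference on a train/holdout split can reach only the second term. The first comes from the birthday paradox and is quadratic in the amount of real data. For arbitrary generators, the largest certifiable value is $\log(m(m+N)^2)\pm O(1)$.

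## 1. Introduction

Chourasia, Zhao and Javaid (2025) observed that a membership audit with $m$ targets cannot certify much more than $\epsilon=\log m$, while a reconstruction audit has no such limit. Their audit trains on uniformly random points and measures how close the synthetic samples come to them. Uniformity is essential to their argument, because it tells the auditor the probability of every ball.

A data owner usually has a different question: what do the near-copies of my real records prove? Industry metrics already measure these distances (Ganev & De Cristofaro, 2026), but the probabilities of the balls are now unknown. We answer this question with an asymptotically exact formula.

**Audit idea.** An $\epsilon$-DP generator that copies a record must also emit it, with at least $e^{-\epsilon}$ times the probability, when the record is absent. If it emits only $\nu$ novel samples, then the records it can reliably copy form a pool of about $e^\epsilon\nu$ candidates. To yield $k$ copies, this pool must have probability at least $k/m$. A small pool of large probability makes real records collide with one another. The absence of such collisions therefore forces $\epsilon$ to be large.

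**Procedure.** The auditor fixes a radius and counts three things: synthetic samples near a training record, the remaining synthetic samples, and accidental close pairs. A closed formula turns the counts into a bound on $\epsilon$. Nothing is inserted into the training set.

**Comparison with existing work.** Audits on real data usually compare members with non-members and draw their validity from the random split. Proposition 4.2 shows that such audits stop at about $\log(kN/(m-k))$ on a generator that copies $k$ records. Our certificate grows like $2\log N$ as the holdout grows. For a generator that releases its whole training set and $N=m$, it is $3\log m-O(1)$.

**Relevance.** The formula tells a data owner what a holdout set of any size is worth. It also separates two sources of the advantage found by Chourasia et al. Reconstruction itself gives a quadratic gain in sample size. Certificates that are unbounded at a fixed sample size require knowledge of the distribution.

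**Related work.** Steinke et al. (2023) introduced one-run auditing, and Keinan et al. (2025) characterized the reach of its guessing game. The reconstruction bounds of Balle et al. (2022), like those of Chourasia et al., take prior probabilities as an input. Closest to our setting, Amin et al. (2026) bound $\epsilon$ by comparing disclosures of training and held-out records. Meehan et al. (2020) and Majhi and Bagchi (2026) use holdouts to test for copying. Cebere et al. (2026) correct post-hoc membership audits for distribution shift.

Several of our tools are classical. Collisions are used to estimate support size by Chao (1984) and, for generative models, by Arora et al. (2018). Our swap with an independent record is the standard stability argument (Bassily et al., 2016), and we iterate it as in the switching method (McKay & Wormald, 1990). Replacing a distribution by a random finite population is a standard device in distribution-free inference, where Lee and Barber (2021) found a related quadratic threshold.

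Our contributions are:

1. A distribution-free nearest-neighbor audit for pure and approximate DP (Theorem 3.1).
2. A proof that its certificate is optimal up to $o(1)$ among all audits (Theorem 4.1).
3. A separation from all audits based on a random split (Proposition 4.2).
4. The ceiling on distribution-free auditing of arbitrary generators (Theorem 4.3).

## 2. Background

Records lie in a separable metric space $\mathcal X$, with closed balls $B(x,r)$. The *members* $\mathbf X=(X_1,\dots,X_m)$ and *non-members* $\mathbf Y=(Y_1,\dots,Y_N)$ are i.i.d. from an unknown distribution $P$. Together they are the $M=m+N$ *real records*. The generator outputs a finite list $\mathbf S=\mathcal A(\mathbf X)$. Any other training data is treated as a fixed part of $\mathcal A$, and $\mathcal A$ may depend on $P$.

**Definition 2.1** (Dwork et al., 2006a;b). $\mathcal A$ is $(\epsilon,\delta)$-DP if
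$$\Pr[\mathcal A(\mathbf x)\in E]\le e^\epsilon\Pr[\mathcal A(\mathbf x')\in E]+\delta$$
for every event $E$ and all $\mathbf x,\mathbf x'$ that differ in one coordinate. It is $\epsilon$-DP if this holds with $\delta=0$.

**Definition 2.2.** An *audit* is a possibly randomized function $\hat\epsilon(\mathbf X,\mathbf Y,\mathbf S)\ge0$. It is *$\beta$-sound* if $\Pr[\hat\epsilon>\epsilon]\le\beta$ for every $P$, every $\epsilon\ge0$ and every $\epsilon$-DP generator.

## 3. Auditing Process

Fix a radius $r\ge0$ before seeing the data. First thin $\mathbf S$, without looking at the real records, so that its points are more than $2r$ apart. This is post-processing, so we absorb it into $\mathcal A$. The balls $B(s,r)$, $s\in\mathbf S$, are then disjoint.

Call $s\in\mathbf S$ a *copy* if $B(s,r)$ contains a member, and *novel* otherwise. Let $K$ be the number of copies and $D$ the number of novel samples. Let $C$ be the number of *coincidences*, which are of two kinds:

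- pairs of real records within distance $2r$, called *close pairs*;
- pairs of a real record and a novel sample within distance $3r$.

For $0<k<m$ and $\nu>0$, define
$$a=\frac{k^2M^2}{2m^2\nu},\qquad b=\frac{kN}{m},\qquad \Phi(k,\nu)=\min_{k/m\le q<1}\Big(\frac{a}{q(1-q)}+\frac{b}{1-q}\Big).\tag{1}$$
The objective equals $a/q+(a+b)/(1-q)$, so the minimum is attained at
$$q=\max\Big\{\frac km,\ \frac{\sqrt a}{\sqrt a+\sqrt{a+b}}\Big\}.$$
Taking $q=\max\{k/m,1/2\}$ shows that $\Phi$ is within a factor of four of $(a+b)m/(m-k)$. This gives the expression in the abstract.

> **Algorithm 1.** Auditor for real records
>
> **Require:** radius $r$, tolerance $c$, level $\lambda>0$, margin $t\ge1$, minimum count $k_0\ge t$.
>
> 1. Compute $K$, $D$ and $C$.
> 2. Set $k\leftarrow\min\{K,m-t\}$ and $\nu\leftarrow\max\{D,t\}$.
> 3. If $C>c$, or $k<k_0$, or $a+b<t$, **return** $\epsilon_{\rm lower}=0$.
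> 4. Otherwise **return** $\epsilon_{\rm lower}=\max\{0,\log(\Phi(k,\nu)/\lambda)\}$.

**Theorem 3.1** (Main Result). *Fix an integer $c\ge0$ and $\lambda>0$. There is a function $\zeta$, depending only on $c$ and $\lambda$, with $\zeta(t)\to0$ as $t\to\infty$, such that the following holds for all $\mathcal X,P,m,N,r,\epsilon$ and $k_0\ge t$. If $\mathcal A$ is $(\epsilon,\delta)$-DP with $\delta\le k_0^2/(m^2t)$, then*
$$\Pr[\epsilon_{\rm lower}>\epsilon]\ \le\ \Pr[\mathrm{Poi}(\lambda)\le c]+\zeta(t).$$

For $c=0$, any $\lambda>\log(1/\beta)$ therefore gives a $\beta$-sound audit once $t$ exceeds a constant. This constant depends on neither the dimension nor the sample sizes. When $k_0$ is a fixed fraction of $m$, the theorem allows a small constant $\delta$.

## 4. Optimality and Examples

Let $P_0$ be uniform on $[0,1]^d$. The generator $\mathrm{Copy}(k,\nu)$ releases each member independently with probability $k/m$, adds $\mathrm{Poi}(\nu)$ fresh samples from $P_0$, and shuffles the result. We write $\Pr_{\rm Copy}$ for probabilities under this generator with $P=P_0$.

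**Theorem 4.1** (Exact optimal certificate). *Fix $\beta\in(0,1)$. Let $m,N,k,\nu$ vary so that $k$, $m-k$, $\nu$ and $a+b$ tend to infinity, and put*
$$\epsilon^*=\log\frac{\Phi(k,\nu)}{\log(1/\beta)}.$$

1. *Algorithm 1 can be tuned to be $\beta$-sound and to satisfy $\epsilon_{\rm lower}-\epsilon^*\to0$ in probability under $\mathrm{Copy}(k,\nu)$.*
2. *For each fixed $\lambda>0$, every $\beta$-sound audit satisfies*
$$\Pr\nolimits_{\rm Copy}\big[\hat\epsilon>\log(\Phi(k,\nu)/\lambda)\big]\le\beta e^{\lambda}+o(1).$$

*In particular, no sound audit exceeds $\epsilon^*$ by a fixed amount with probability tending to one.*

Part 2 covers audits that inspect all the data and are designed for this particular generator. So the function $\Phi$ cannot be improved anywhere in this regime.

The theorem also holds for near-copies. Suppose each output is perturbed by independent noise of length at most $r$. Part 2 persists by post-processing. Part 1 persists if $(M+\nu)^2\,\mathrm{vol}(B(0,4r))\to0$, since the real records and fresh samples are then more than $4r$ apart with high probability.

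Call an audit *split-based* if it remains $\beta$-sound when any fixed collection of $M$ records is randomly ordered and split into members and non-members. This is the fixed-size form of the guarantee that one-run membership audits provide. Write $\log_+=\max\{0,\log\}$.

**Proposition 4.2** (Limit of membership audits). *For $0<\lambda<N$, every split-based audit satisfies*
$$\Pr\nolimits_{\rm Copy}\Big[\hat\epsilon>\log_+\frac{kN}{(m-k)\lambda}\Big]\le\beta\,(1-\lambda/N)^{-N}.$$
*For $N=0$, it satisfies $\Pr_{\rm Copy}[\hat\epsilon>0]\le\beta$.*

The quantity $kN/(m-k)$ is (1) with $a=0$. The term $a$ thus measures the advantage of reconstruction over membership inference on real data.

**Examples.** Table 1 evaluates the two asymptotic formulas. The entries omit the $o(1)$ terms and are not experimental results.

*Table 1. Certifiable $\epsilon$ for $m=10^4$, $k=5000$ and $\beta=0.05$.*

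| Non-members $N$ | Novel samples $\nu$ | Split-based limit | Optimal value $\epsilon^*$ |
|---|---|---|---|
| $0$ | $100$ | 0 | 12.0 |
| $10^4$ | $100$ | 8.1 | 13.4 |
| $10^4$ | $5000$ | 8.1 | 9.7 |
| $10^6$ | $5000$ | 12.7 | 17.4 |

The last result applies to every generator and every data distribution.

**Theorem 4.3** (Ceiling). *For every $P$, every generator, every $\beta$-sound audit and every $\xi\in(0,1)$,*
$$\Pr\big[\hat\epsilon>\log(4mM^2/\xi^2)\big]\le\beta+\xi.$$
*Conversely, for $m\ge m_0(\beta)$, a $\beta$-sound instance of Algorithm 1 returns at least $\log(mM^2)-O_\beta(1)$ almost surely when $P$ has no atoms and the generator releases its training set.*

## 5. Conclusion and Future Work

Nearest-neighbor counts on real records give valid lower bounds on $\epsilon$, and (1) is asymptotically the best possible conversion. Three limitations remain. Soundness requires i.i.d. records, so close pairs must be counted before any deduplication. Exact optimality is proved for copying generators, and other generators may leak in ways that distances do not reveal. We have not computed $\zeta(t)$, so the guarantee at a prescribed confidence level holds for a sufficiently large but unspecified margin.

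**Future work.** A practical bound on $\zeta$ is the first task. The range of $\delta$ is also open. Our proof needs $\delta\ll(k/m)^2$, while $\mathrm{Copy}(k,\nu)$ is itself $(0,k/m)$-DP.

## References

Amin, K., Das, R., Epasto, A., Javanmard, A., Kraft, D., Ribero, M., and Vassilvitskii, S. Phantoms and disclosures: A statistical framework for auditing privacy in synthetic data. arXiv:2606.16952, 2026.

Arora, S., Risteski, A., and Zhang, Y. Do GANs learn the distribution? Some theory and empirics. *ICLR*, 2018.

Arratia, R., Goldstein, L., and Gordon, L. Two moments suffice for Poisson approximations: The Chen–Stein method. *Annals of Probability*, 17, 1989.

Balle, B., Cherubin, G., and Hayes, J. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.

Barbour, A. D. and Hall, P. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95, 1984.

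Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

Cebere, T., Even, M., Bleistein, L., and Bellet, A. Privacy auditing with zero (0) training run. arXiv:2605.14591, 2026.

Chao, A. Nonparametric estimation of the number of classes in a population. *Scandinavian Journal of Statistics*, 11, 1984.

Chourasia, R., Zhao, Z., and Javaid, U. One-run privacy auditing for structured generative and foundation models. *ICML Workshop on Foundation Models for Structured Data*, 2025.

Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., and Naor, M. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006a.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006b.

Ganev, G. and De Cristofaro, E. Rethinking anonymity claims in synthetic data generation: A model-centric privacy attack perspective. arXiv:2601.22434, 2026.

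Keinan, A., Shenfeld, M., and Ligett, K. How well can differential privacy be audited in one run? arXiv:2503.07199, 2025.

Lee, Y. and Barber, R. F. Distribution-free inference for regression: Discrete, continuous, and in between. *NeurIPS*, 2021.

Majhi, S. and Bagchi, P. The null is the hard part: Exact tests for memorization in generative models. arXiv:2610.00251, 2026.

McKay, B. D. and Wormald, N. C. Uniform generation of random regular graphs of moderate degree. *Journal of Algorithms*, 11, 1990.

Meehan, C., Chaudhuri, K., and Dasgupta, S. A non-parametric test to detect data-copying in generative models. arXiv:2004.05675, 2020.

Steinke, T., Nasr, M., and Jagielski, M. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

## A. Deferred Proofs

We use three standard facts.

- **(P1)** (Arratia et al., 1989.) Suppose each indicator $I_\alpha$ is independent of the family of indicators outside a neighborhood $\mathcal N_\alpha\ni\alpha$. Then the total variation distance from $\sum_\alpha I_\alpha$ to the Poisson law of the same mean is at most
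$$\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha}\mathbb EI_\alpha\,\mathbb EI_{\alpha'}+\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}\mathbb E[I_\alpha I_{\alpha'}].$$
- **(P2)** (Barbour & Hall, 1984.) $d_{\rm TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$.
- **(P3)** $d_{\rm TV}(\mathrm{Poi}(u),\mathrm{Poi}(v))\le|\sqrt u-\sqrt v|$, since the Hellinger affinity is $e^{-(\sqrt u-\sqrt v)^2/2}$.

### A.1. Two lemmas

The first lemma removes rare points that are close to much of the population.

**Lemma A.1.** *For all $c\ge0$ and $\eta\in(0,1)$ there is $T_0\ge1$ such that, for all $P$, $r$ and $M\ge2$, one of the following holds.*

1. *The real records contain at most $c$ close pairs with probability at most $\eta$.*
2. *There is a set $\Gamma^\circ$ with $P(\mathcal X\setminus\Gamma^\circ)\le T_0/M$ such that two independent records form a close pair inside $\Gamma^\circ$ with probability at most $T_0/M^2$.*

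*Proof.* Put $L=6c+15/\eta$ and $\Gamma^\circ=\{x:P(B(x,2r))\le L/M\}$.

Suppose $P(\mathcal X\setminus\Gamma^\circ)>L/M$. Split the records into two groups of size at least $M/3$. The first contains a point outside $\Gamma^\circ$ except with probability $e^{-L/3}\le3/L$. The number of records in the second group close to this point is binomial with mean at least $L/3\ge2c$. By Chebyshev's inequality it is at most $c$ with probability at most $12/L$. So alternative 1 holds.

Now suppose $P(\mathcal X\setminus\Gamma^\circ)\le L/M$, and let $W$ be the pair probability in alternative 2. The number of close pairs inside $\Gamma^\circ$ has mean $\mu=\binom M2W$ and variance at most
$$\mu+M(M-1)(M-2)(L/M)W\le(1+2L)\mu.$$
If $\mu\ge\mu_0:=2c+4(1+2L)/\eta$, Chebyshev's inequality gives alternative 1. Otherwise $W\le4\mu_0/M^2$, and alternative 2 holds with $T_0=\max\{L,4\mu_0\}$. ∎

The second lemma is the only place where the proof of Theorem 3.1 uses privacy. Fix a measurable set $\Gamma$, measurable functions $f:[0,1]\to[0,1]$ and $g:\mathcal X\to[0,1]$, and a number $\sigma\ge\sup_w wf(w)$. Put
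$$w_s=P(\Gamma\cap B(s,r)),\qquad \mathcal O=\mathcal X\setminus\bigcup_{s\in\mathbf S}B(s,r).$$
Call $s$ *simple* if its ball contains exactly one member and that member lies in $\Gamma$. Define
$$U=\sum_{s\text{ simple}}f(w_s),\quad V=\sum_{s\text{ novel}}w_sf(w_s),\quad Z=\sum_{i:X_i\in\mathcal O}g(X_i),\quad G=\int_{\mathcal O}g\,dP.$$

**Lemma A.2.** *Let $\mathcal A$ be $(\epsilon,\delta)$-DP. For $\eta,\theta,\kappa>0$ and an integer $\ell\ge1$, the event*
$$\kappa\le K<2\kappa,\qquad (U-\ell)G\ge\max\{\theta,\ e^{\epsilon+\eta}(V+\ell\sigma)(Z+\ell)\}$$
*has probability at most*
$$e^{-\eta\ell}\Pr[\kappa-\ell\le K<2\kappa]+\frac{m\delta}{\theta(1-e^{-\eta})}.$$

*Proof.* For $0\le j\le\ell$, let $E_j$ be the set of pairs $(\mathbf x,\mathbf s)$ with
$$\kappa-\ell+j\le K<2\kappa,\qquad (U-j)G\ge\max\{\theta,\ e^{\epsilon+\eta}(V+j\sigma)(Z+j)\}.$$
Fix $j\ge1$. Define
$$\psi_i(\mathbf x,x',\mathbf s)=\frac{f(w_s)\,g(x')}{UG}$$
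if $(\mathbf x,\mathbf s)\in E_j$, $x_i$ lies in the ball of a simple sample $s$, and $x'\in\mathcal O$. Otherwise set $\psi_i=0$. Then $0\le\psi_i\le1/\theta$. For an independent $X'\sim P$,
$$\sum_i\mathbb E\,\psi_i(\mathbf X,X',\mathbf S)=\Pr[E_j].$$

Let $\mathbf X^i$ be $\mathbf X$ with $X_i$ replaced by $X'$. Applying DP and then exchanging $X_i$ with $X'$ gives
$$\mathbb E\,\psi_i(\mathbf X,X',\mathcal A(\mathbf X))\le e^\epsilon\,\mathbb E\,\psi_i(\mathbf X,X',\mathcal A(\mathbf X^i))+\frac\delta\theta=e^\epsilon\,\mathbb E\,\psi_i(\mathbf X^i,X_i,\mathbf S)+\frac\delta\theta.$$

Suppose $\psi_i(\mathbf X^i,X_i,\mathbf S)\ne0$. Then $X_i\in\mathcal O$, and $X'\in\Gamma\cap B(s,r)$ for a sample $s$ that is novel with respect to $\mathbf X$. In terms of the statistics of $(\mathbf X,\mathbf S)$, those of $(\mathbf X^i,\mathbf S)$ are
$$K+1,\qquad U+f(w_s),\qquad V-w_sf(w_s),\qquad Z-g(X_i),\qquad G.$$
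So $(\mathbf X^i,\mathbf S)\in E_j$ implies $(\mathbf X,\mathbf S)\in E_{j-1}$, and the value of $\psi_i$ is at most $f(w_s)g(X_i)/(UG)$. Integrating over $X'$ and summing over $i$ gives at most
$$\mathbf 1_{E_{j-1}}\frac{VZ}{UG}\le e^{-\epsilon-\eta}\,\mathbf 1_{E_{j-1}}.$$
Hence $\Pr[E_j]\le e^{-\eta}\Pr[E_{j-1}]+m\delta/\theta$. Iterating from $j=\ell$ down to $j=1$ proves the lemma. ∎

### A.2. Proof of Theorem 3.1

Fix $\eta\in(0,1/10)$. Throughout, $o(1)$ tends to zero as $t\to\infty$ at a rate depending only on $\eta,c,\lambda$, and $t$ is large in terms of these. The constants in $O(\eta)$ are absolute.

Let $\mathcal E=\{\epsilon_{\rm lower}>\epsilon\}$. On $\mathcal E$ we have
$$C\le c,\quad k\ge k_0\ge t,\quad m-k\ge t,\quad \nu\ge t,\quad a+b\ge t,\quad \Phi(k,\nu)\ge\lambda e^\epsilon.$$
We may assume $m\ge k_0+t$, as otherwise $\mathcal E$ is empty. If alternative 1 of Lemma A.1 holds, then $\Pr[\mathcal E]\le\eta$. So assume alternative 2, and put $T=16T_0/\eta$.

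Steps 1 to 3 show that on $\mathcal E$ the intensity of coincidences is at least about $\lambda$. Step 4 converts this into a Poisson tail bound.

**Step 1: typical events.** For each *scale* $\kappa\in\{k_0,2k_0,4k_0,\dots\}$ with $\kappa\le m$, define
$$\tau=\frac{Tm}{M^2\kappa},\qquad \Gamma=\{x\in\Gamma^\circ:P(\Gamma^\circ\cap B(x,2r))\le\tau\},$$
$$\deg(x)=\mathbf 1_\Gamma(x)\,P(\Gamma\cap B(x,2r)),\qquad \omega=\frac{M^2}{2}\int\deg\,dP,\qquad H=\sum_{s\text{ novel}}w_s.$$
Here $\omega\le T_0$ is deterministic. The set $\Gamma$ shrinks as $\kappa$ grows, so $\omega$ and $H$ are nonincreasing in $\kappa$. The sets $\Gamma\cap B(s,r)$ are disjoint and have diameter at most $2r$. Therefore
$$w_s\le\deg(x)\le\tau\ \ \text{for }x\in\Gamma\cap B(s,r),\qquad \sum_sw_s^2\le\frac{2\omega}{M^2}.\tag2$$

Put
$$h=\deg+\frac{2\eta}{M^2},\qquad \bar h=\int h\,dP=\frac{2(\omega+\eta)}{M^2}.$$
Then $h\le2\tau$. Markov's inequality gives
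$$mP(\mathcal X\setminus\Gamma)\le T_0+\eta\kappa/16\le\eta\kappa/8.$$
By Chebyshev's inequality, except with probability $8/(\eta\kappa)+T/(\eta^3\kappa)$,
$$\#\{i:X_i\notin\Gamma\}\le\eta\kappa/4,\qquad \sum_ih(X_i)\le(1+\eta)m\bar h.\tag3$$

Set $\tau'=\eta m\bar h/(2\kappa)$, $\ell=\lfloor\sqrt t\rfloor$ and $\theta=\eta^2\kappa^2/(30Tm)$. Apply Lemma A.2 to the four pairs $(f,g)$ formed from
$$f_1(w)=\mathbf 1[w\le\tau],\qquad f_2(w)=\frac{\tau'}{w+\tau'},\qquad g_1=1,\qquad g_2=\frac h{2\tau},$$
with $\sigma=\tau$ for $f_1$ and $\sigma=\tau'$ for $f_2$.

Now sum the failure probabilities over scales. Those of (3) form a geometric series with sum $o(1)$. Each value of $K$ lies in at most two windows $[\kappa-\ell,2\kappa)$, so the first terms from Lemma A.2 total at most $8e^{-\eta\ell}$. The second terms total at most a constant times $\delta m^2/k_0^2\le1/t$.

Thus, with probability $1-o(1)$, (3) holds and none of the four events occurs, at every scale. Call such an outcome *typical*.

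**Step 2: the balls have little mass.** Fix a typical outcome in $\mathcal E$, and work at the scale with $\kappa\le K<2\kappa$. Since $m\ge2t$, we have $\kappa/2\le k<2\kappa$. We will show that
$$\omega+NH\ \ge\ \lambda_1:=(1-O(\eta))\lambda-2\eta.\tag4$$
This is immediate if $NH\ge\lambda$, so assume $NH<\lambda$.

By (2) and Cauchy–Schwarz,
$$H\le\sqrt{2\omega\nu/M^2}=(k/m)\sqrt{\omega/a}.\tag5$$
If $N>0$, then also $H\le\lambda/N=(k/m)\lambda/b$. As $a+b\ge t$, it follows that $H=o(\kappa/m)$.

A copy whose ball contains a member $X_i\in\Gamma$ has $w_s\le h(X_i)$. By (3), there are at most $\kappa$ other copies, each with $w_s\le\tau$. So the copies have total weight at most $(1+\eta)m\bar h+\kappa\tau$. This is at most a constant times $1/m$, hence is $o(\kappa/m)$.

Altogether $\sum_sw_s=o(\kappa/m)$. Consequently
$$P(\mathcal O)\ge1-P(\mathcal X\setminus\Gamma)-\sum_sw_s\ge1-\eta,$$
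$$\int_{\mathcal X\setminus\mathcal O}h\,dP\le\tau\sum_sw_s+\frac{2\eta^2}{M^2}\le2\eta\bar h.\tag6$$
In particular, $G\ge\eta\kappa/(2Tm)$ for both choices of $g$.

**Step 3: privacy forces coincidences.** Define
$$x=\frac1{m\bar h}\sum_{i:X_i\notin\mathcal O}h(X_i),\qquad y=\frac1{m\bar h}\sum_{i:X_i\in\mathcal O}h(X_i),\qquad p=\min\Big\{1-\frac km,\ y+\eta\Big\}.$$
By (3), $x+y\le1+\eta$. Hence
$$x+\eta\le1-p+3\eta.\tag7$$

At most $c$ balls contain two or more members. So the number $K_1$ of simple samples satisfies
$$K_1\ge K-c-\eta\kappa/4\ge(1-\eta)k.$$
For $f_1$ we have $U=K_1$. For $f_2$, use (2), Cauchy–Schwarz and $k\tau'\le\eta m\bar h$ to get
$$U\ge\frac{\tau'K_1^2}{xm\bar h+K_1\tau'}\ge\frac{(1-\eta)^2k^2\tau'}{(x+\eta)m\bar h}.\tag8$$
In both cases $U\ge\eta\kappa/12$. Therefore $U-\ell\ge(1-\eta)U$ and $(U-\ell)G\ge\theta$.

Since the outcome is typical, all four pairs $(f,g)$ must satisfy
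$$(1-\eta)U\le e^{\epsilon+\eta}(V+\ell\sigma)\,\frac{Z+\ell}{G}.$$
For $g_1$ we have $Z\le m-k$ and $\ell\le\eta(m-k)$, so
$$(Z+\ell)/G\le(1+O(\eta))(m-k).$$
For $g_2$, use (6) and $2\tau\ell/(m\bar h)=o(1)$ to get
$$(Z+\ell)/G\le(1+O(\eta))\,m(y+\eta).$$
Taking the smaller bound gives, for both choices of $f$,
$$U\le(1+O(\eta))\,e^\epsilon\,mp\,(V+\ell\sigma).\tag9$$

For $f_1$ we have $V=H$ and $N\ell\tau\le T\ell/\kappa=o(1)$. Multiplying (9) by $N/(mp)$ yields
$$\frac bp\le(1+O(\eta))\,e^\epsilon\,(NH+o(1)).$$
For $f_2$ we have $V+\ell\sigma\le(D+\ell)\tau'\le(1+\eta)\nu\tau'$. Combining (7), (8) and (9) yields
$$\frac{a}{p(1-p+3\eta)}\le(1+O(\eta))\,e^\epsilon\,(\omega+\eta).$$

Define $q$ by $1-q=p/(1+3\eta)$. Then $k/m\le q<1$ and $p(1-p+3\eta)=(1+3\eta)^2q(1-q)$. Adding the last two displays gives
$$\lambda e^\epsilon\le\Phi(k,\nu)\le(1+O(\eta))\,e^\epsilon\,(\omega+\eta+NH+o(1)).$$
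This proves (4). By monotonicity, (4) also holds at the smallest scale $k_0$.

**Step 4: Poisson approximation.** From now on, $\Gamma,\tau,\omega,H$ refer to the scale $k_0$. Note that $M\tau\le T/k_0=o(1)$.

Let $C_1$ count the close pairs of real records inside $\Gamma$. Its mean is $\omega(1-1/M)$. Apply (P1), letting the neighborhood of a pair consist of the pairs that share an index with it. Since $\deg\le\tau$, the error is at most $4\omega M\tau$. Thus
$$d_{\rm TV}(C_1,\mathrm{Poi}(\omega))=o(1).\tag{10}$$
If $\omega\ge\lambda_1-\eta$, then $C\ge C_1$ already gives
$$\Pr[\mathcal E]\le\Pr[\mathrm{Poi}(\lambda_1-\eta)\le c]+o(1),\tag{11}$$
where $\eta$ is taken small enough that $\lambda_1>\eta$.

Otherwise put $\mu=\lambda_1-\omega>\eta$. Suppose first that $N<t^{1/4}$. On $\mathcal E$ we then have $b\le N$ and $a\ge t/2$. By (5), $NH=o(1)$ at the scale used in Step 2. The value of $\omega$ at that scale is also below $\lambda_1-\eta$, which contradicts (4). So $\mathcal E$ contains no typical outcome, and (11) holds.

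Now suppose $N\ge t^{1/4}$. Let $F$ be the event that $NH\ge\mu$ and at most $c$ novel samples lie within $3r$ of a member. It is determined by $(\mathbf X,\mathbf S)$ and contains every typical outcome in $\mathcal E$. Condition on a value of $(\mathbf X,\mathbf S)$ in $F$, and discard those at most $c$ samples.

Each $w_s$ is at most $\tau=o(1/N)$. So some initial segment of the remaining novel samples has a union $\Delta=\bigcup_s(\Gamma\cap B(s,r))$ with
$$NP(\Delta)=\mu-o(1).$$
No point of $\Delta$ is within $2r$ of a member, and $P(\Delta)=o(1)$.

Let $J=\{j:Y_j\in\Delta\}$, so that $C\ge C_1+|J|$. By (P2) and (P3), the conditional law of $|J|$ is within $o(1)$ of $\mathrm{Poi}(\mu)$.

Resample each $Y_j$ with $j\in J$ from $P(\cdot\mid\mathcal X\setminus\Delta)$, and let $C_1'$ be the new count of close pairs inside $\Gamma$. The new non-members are i.i.d. from $P(\cdot\mid\mathcal X\setminus\Delta)$ and independent of $J$. Hence $C_1'$ is conditionally independent of $J$.

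The counts $C_1$ and $C_1'$ differ only if a counted pair, before or after resampling, involves an index in $J$. Before resampling, its partner cannot be a member, so the expected number of such pairs is at most $NP(\Delta)\cdot N\tau$. After resampling it is at most $NP(\Delta)\cdot2M\tau$. Both bounds are $o(1)$.

The conditional law of $(C_1,|J|)$ is therefore within $o(1)$ of that of $(C_1,\Pi)$, where $\Pi\sim\mathrm{Poi}(\mu)$ is independent of everything else. Averaging over $F$ and using (10),
$$\Pr[\mathcal E]\le\Pr[C_1+\Pi\le c]+o(1)=\Pr[\mathrm{Poi}(\lambda_1)\le c]+o(1).$$

In every case, either $\Pr[\mathcal E]\le\eta$ or (11) holds. All estimates are uniform, so letting $t\to\infty$ and then $\eta\to0$ proves the theorem. ∎

### A.3. Proof of Theorem 4.1

**Part 1.** Take $r=c=0$ and $k_0=k/2$. Let $t\to\infty$ with $t=o(\min\{k,m-k,\nu,a+b\})$. Let $\lambda$ decrease to $\log(1/\beta)$ slowly enough that the bound of Theorem 3.1 stays at most $\beta$. The audit is then $\beta$-sound.

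Under $\mathrm{Copy}(k,\nu)$ we have $C=0$ almost surely. The ratios $K/k$, $(m-K)/(m-k)$ and $D/\nu$ tend to one in probability. Substituting $z=q/(1-q)$ in (1) gives
$$\Phi(k,\nu)=\min_{z\ge k/(m-k)}\Big(\frac{a(1+z)^2}{z}+b(1+z)\Big).$$
Multiplying $a$, $b$ or $z$ by $1+o(1)$ changes the objective by a factor $1+o(1)$, uniformly. Hence $\Phi(K,D)/\Phi(k,\nu)\to1$ in probability, which proves Part 1.

**Part 2.** We construct a private generator and a random distribution that imitate $\mathrm{Copy}(k,\nu)$ with probability about $e^{-\lambda}$.

Let $\epsilon=\log(\Phi/\lambda)$, let $q$ attain the minimum in (1), and put
$$\alpha=\frac{k}{mq}\le1,\qquad L=\Big\lfloor\frac{e^\epsilon\nu(1-q)}{q}\Big\rfloor,\qquad q_0=\frac\nu L.$$
Since $e^\epsilon(1-q)\ge(a+b)/\lambda\to\infty$, we have $L\to\infty$ and $q_0/q\to0$. Moreover,
$$\frac{(M\alpha)^2}{2L}+N\alpha q_0=(1+o(1))\,e^{-\epsilon}\Big(\frac a{q(1-q)}+\frac b{1-q}\Big)\longrightarrow\lambda.\tag{12}$$

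Draw *atoms* $v_1,\dots,v_L$ i.i.d. from $P_0$, and let
$$P_v=(1-\alpha)P_0+\alpha\,\mathrm{Unif}\{v_1,\dots,v_L\}.$$
The generator $\mathcal A_v$ releases each atom independently, with probability $q$ if it occurs in the input and $q_0$ otherwise. It then shuffles the list.

Replacing one record removes at most one atom from the input and introduces at most one. So the probability of any output changes by a factor of at most
$$\frac q{q_0}\cdot\frac{1-q_0}{1-q}\le e^\epsilon.$$
Thus $\mathcal A_v$ is $\epsilon$-DP. Soundness applies for almost every $v$, so $\Pr[\hat\epsilon>\epsilon]\le\beta$ in the experiment averaged over $v$.

In this experiment, flag each real record that was drawn from the atoms. Let $R$ be the number of flagged records and $R_Y$ the number of flagged non-members. Let $\Omega$ be the event that the flagged records choose distinct atoms and no atom chosen by a non-member is released. Then
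$$\Pr[\Omega\mid\text{flags}]=(1-q_0)^{R_Y}\prod_{0\le j<R}(1-j/L)_+.$$
Since $M\alpha\ge k\to\infty$, we have $R/(M\alpha)\to1$ in probability. By (12), $M\alpha=O(\sqrt L)$ and $\mathrm{Var}(q_0R_Y)\le N\alpha q_0^2\to0$. It follows from (12) that
$$\Pr[\Omega\mid\text{flags}]\to e^{-\lambda}\quad\text{in probability}.\tag{13}$$

Condition on the flags and on $\Omega$. Each flagged member is released independently with probability $q$. Independently, $\mathrm{Bin}(L-R,q_0)$ further atoms are released. After averaging over $v$, the real records and these further atoms are i.i.d. from $P_0$. By (P2) and (P3),
$$d_{\rm TV}\big(\mathrm{Bin}(L-R,q_0),\mathrm{Poi}(\nu)\big)\le q_0+R\sqrt{q_0/L},$$
which tends to zero in probability.

If this binomial is replaced by $\mathrm{Poi}(\nu)$ and the flags are given their unconditional law, each member is released independently with probability $\alpha q=k/m$. That experiment is exactly $\mathrm{Copy}(k,\nu)$. Together with (13), this gives
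$$\beta\ \ge\ \Pr[\Omega,\ \hat\epsilon>\epsilon]\ =\ e^{-\lambda}\Pr\nolimits_{\rm Copy}[\hat\epsilon>\epsilon]+o(1),$$
which is Part 2. The final claim follows by taking $\lambda<\log(1/\beta)$. ∎

### A.4. Proof of Proposition 4.2

Condition on the set of $M$ real records, which are almost surely distinct. Put $\rho=k/m$ and $q_0=\min\{\rho,\lambda/N\}$, with $q_0=\rho$ if $N=0$.

Consider a generator that knows this set. It releases each of its points independently, with probability $\rho$ if the point is in the input and $q_0$ otherwise. It then adds $\mathrm{Poi}(\nu)$ samples from $P_0$ and shuffles. As in the previous proof, its privacy parameter is at most
$$\log\frac{\rho(1-q_0)}{q_0(1-\rho)}\le\log_+\frac{kN}{(m-k)\lambda},$$
and it is zero if $N=0$.

With probability $(1-q_0)^N$, no non-member is released. Conditionally on this event, the experiment coincides with $\mathrm{Copy}(k,\nu)$ on the same set of records. Apply soundness for the fixed set and then average over the set. This gives the stated bound, since $(1-q_0)^N\ge(1-\lambda/N)^N$ for $N>0$. ∎

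### A.5. Proof of Theorem 4.3

Draw $v_1,\dots,v_L$ i.i.d. from $P$, where $L=\lceil M^2/\xi\rceil$, and let $P_v$ be their empirical distribution. The generator $\mathcal A_v$ first processes each input record independently. A record outside $\{v_1,\dots,v_L\}$ is always replaced by a draw from $P_v$. Any other record is replaced in this way with probability $\xi/(2m)$. The given generator is then run on the result.

Whatever the input record, each $v_l$ is produced with probability at least $\xi/(2mL)$, and no other value is possible. So $\mathcal A_v$ is $\epsilon$-DP with
$$\epsilon=\log(2mL/\xi)\le\log(4mM^2/\xi^2).$$

Draw the $M$ real records from $P_v$. They choose distinct indices except with probability at most $M^2/(2L)\le\xi/2$. No member is replaced except with probability at most $\xi/2$. Given both events, and after averaging over $v$, the triple $(\mathbf X,\mathbf Y,\mathbf S)$ has the same law as in the original experiment. The two experiments are therefore within $\xi$ in total variation, and soundness gives the first claim.

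For the converse, take $r=c=0$, $\lambda=\log(2/\beta)$ and $k_0=t$, where $t$ is a constant with $\zeta(t)\le\beta/2$. Theorem 3.1 shows that this audit is $\beta$-sound. Let $m\ge3t$. Almost surely $K=m$ and $D=C=0$, so $k=m-t$ and $\nu=t$. Then
$$a\ge\frac{M^2}{8t}\ge t,\qquad \Phi\ge\frac{am}{t}\ge\frac{mM^2}{8t^2}.$$
The audit returns at least $\log(mM^2)-\log(8t^2\lambda)$. ∎
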